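# On the Minimization of the ℓ₂-norms of Relaxation Operators without Property "A"

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a positive definite matrix with Property "A", Hadjidimos and Neumann minimized the ℓ₂-norm of one MSOR sweep. Their minimum lies below 1 by a gap of order $\kappa^{-1}$, where $\kappa$ is a condition number. We find the order of the worst-case gap for arbitrary positive definite matrices with unit diagonal and any fixed number $k$ of sweeps. Each sweep may have its own ordering and each single relaxation its own parameter, all chosen with full knowledge of the matrix. For $k=1$ and parameters in $[0,2]$ the order is exactly $\kappa^{-3/2}$. For every fixed $k\ge2$ and parameters in $[0,\bar\omega]$, where $1\le\bar\omega<2$, it is exactly $\kappa^{-5/4}$, and one underrelaxed SSOR step attains it. Under the same restrictions, these two orders hold for block relaxation on every connected sparsity graph which is not bipartite. Thus the order $\kappa^{-1}$ characterizes Property "A" among block patterns.

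**Subject Classification:** AMS(MOS): 65F10

**Keywords:** linear systems, relaxation methods, Euclidean norm, Property "A", order barrier

**Running Title:** Norm Minimization without Property "A"

## 1 Introduction and Preliminaries

Golub and de Pillis [4] asked which relaxation parameters minimize the ℓ₂-norm of a given number of SOR or MSOR sweeps. The question arises because parameters which are good for the spectral radius can make the error grow at first, producing a "hump". Hadjidimos and Neumann [5] answered it for one sweep and matrices with Property "A". They found that two parameters remove the hump at little cost: the norm can be made smaller than that of the Jacobi operator. The later papers [6] and [8] also treat two-cyclic matrices.

We ask here how much of this survives for a general positive definite matrix. Let

$$A=I-B,\qquad B=L+L^T,\tag{1.1}$$

be positive semidefinite of order $n$ and partitioned into $m\times m$ blocks, with $L$ strictly block lower triangular. The *point* case is $m=n$. All norms are ℓ₂-norms. For positive definite $A$ put

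$$b:=\max\{\|A\|,\|L\|\},\qquad \kappa(A):=b/\lambda_{\min}(A).\tag{1.2}$$

This exceeds the usual condition number by at most a factor $O(\log n)$ (see, e.g., [9]).

Let $E_i$ be the coordinate projector onto block $i$. Relaxing this block with parameter $\omega$ multiplies the error by $I-\omega E_iA$. A *$k$-sweep scheme* is a sequence $(i_s,\omega_s)$, $s=1,\dots,N=km$, in which $i_1,\dots,i_N$ is a concatenation of $k$ permutations of $1,\dots,m$. We put

$$W(A):=(I-\omega_1E_{i_1}A)\cdots(I-\omega_NE_{i_N}A),\qquad \sigma:=\sum_s\omega_s.\tag{1.3}$$

The steps are numbered in the order in which they act in $W^T$. The SOR, MSOR and SSOR operators and their powers all have this form.

Fix $\bar\omega\in[1,2)$. A scheme is *admissible* if its parameters lie in $[0,2]$ when $k=1$, and in $[0,\bar\omega]$ when $k\ge2$. The maxima below are over admissible $k$-sweep schemes.

**Problem I:** For point relaxation and matrices of all orders, determine the behavior as $\kappa\to\infty$ of

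$$\gamma_k(\kappa):=\inf_{\kappa(A)\le\kappa}\ \max_W\ \bigl(1-\|W(A)\|\bigr).\tag{1.4}$$

Let $G$ be a connected graph on $m\ge2$ vertices. We say that $A$ has *pattern* $G$ if $A_{ij}=0$ whenever $i\ne j$ are not adjacent. The block sizes are arbitrary. The pattern has Property "A" exactly when $G$ is bipartite.

**Problem II:** For block relaxation and matrices with pattern $G$, determine the behavior as $\lambda\to0$ of

$$\gamma_k(G,\lambda):=\inf_{\lambda_{\min}(A)\ge\lambda}\ \max_W\ \bigl(1-\|W(A)\|\bigr).\tag{1.5}$$

We solve these problems, up to constant factors and for each fixed $k$, in Sections 2 and 3. Section 4 examines the restrictions on the parameters and on the number of sweeps.

Two earlier results explain the exponents. Young [13, Theorem 7.3.1] showed that in the two-cyclic case SOR with a *single* parameter is a contraction only if $\omega=O(\kappa^{-1/2})$, which leads to $3/2$. The exponent $5/4$ is related to the theorem of Sheng [10] and Suzuki [11] that splitting methods with nonnegative time steps have order at most two. That theorem concerns small steps and coefficients independent of the operators. Our parameters need not be small and may be fitted to the matrix, and most of the work lies in showing that this freedom does not help.

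Throughout,

$$p:=2,\ \ \alpha_k:=\tfrac32\quad(k=1),\qquad\qquad p:=3,\ \ \alpha_k:=\tfrac54\quad(k\ge2),$$

so that $\alpha_k=1+1/(2p-2)$. The letters $c$ and $C$ denote positive constants, and $\asymp$ denotes equality up to such constants.

## 2 The Minimization of the ℓ₂-norm for Point Relaxation

The result with which ours should be compared is the following.

**Theorem 2.1** (Young [13, Theorem 8.4.1]; Hadjidimos and Neumann [5, Theorem 3.3]) *Let $m=2$ and $t:=\rho^2(B)\in[\frac13,1)$. The MSOR operator with parameters $4/(5+t)$ and $4/(3-t)$ has norm at most $(1+t)/(3-t)$, and no pair does better for all matrices with this value of $t$.*

Here $t=(1-\lambda)^2$ with $\lambda=\lambda_{\min}(A)$, so the gap is $2\lambda+O(\lambda^2)$. Problem I is solved by the next two theorems. The first is elementary, and the second is our main result.

**Theorem 2.2** *Let $A$ in (1.1) be positive definite and let $\kappa=\kappa(A)$. The SOR operator with $\omega=1/(3b\kappa^{1/2})$ satisfies $\|W\|^2\le1-\frac3{16}\kappa^{-3/2}$. The SSOR operator with $\omega=1/(3b\kappa^{1/4})$ satisfies $\|W\|^2\le1-\frac3{16}\kappa^{-5/4}$.*

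**Proof:** If $W=I-M^{-1}A$, then

$$I-WW^T=M^{-1}ZM^{-T},\qquad Z:=MA+AM^T-A^2.$$

Hence $1-\|W\|^2\ge\lambda_{\min}(Z)/\|M\|^2$ when $Z\succeq0$. We also use

$$\|y\|\,\|Ay\|\le\kappa^{1/2}\,y^TAy.\tag{2.1}$$

For SOR, $M=\omega^{-1}I-L$. Then $Z\succeq(2/\omega-2b\kappa^{1/2}-b)A\succeq A/\omega$ and $\|M\|\le4/(3\omega)$, which gives the first bound.

For SSOR put $h=\omega(2-\omega)\ge5\omega/3$. Then

$$hM=(I-\omega L)(I-\omega L^T)=(1-\omega)I+\omega A+\omega^2LL^T,$$

$$hZ=2(1-\omega)A+\omega^2A^2+\omega^2(LL^TA+ALL^T)\succeq\left(\tfrac43-\tfrac29\right)A.$$

Since $\|hM\|\le16/9$, we obtain $1-\|W\|^2\ge\frac{25}{128}\kappa^{-5/4}$. □

For a singular positive semidefinite $A_0$ of the form (1.1) we write

$$A_\lambda:=(1-\lambda)A_0+\lambda I,\qquad 0<\lambda\le1.$$

This matrix has the form (1.1) and smallest eigenvalue $\lambda$.

**Theorem 2.3** *For each $k\ge1$ and $\bar\omega\in[1,2)$ there are a singular positive semidefinite matrix $A_0$ with unit diagonal, a unit vector $v$ and a constant $C$ with the following property. For every $\lambda\in(0,1]$ and every admissible $k$-sweep point scheme,*

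$$\|W(A_\lambda)\|\le1\quad\Longrightarrow\quad\|W(A_\lambda)v-v\|\le C\lambda^{\alpha_k}.\tag{2.2}$$

*Consequently, with constants depending only on $k$ and $\bar\omega$,*

$$\gamma_1(\kappa)\asymp\kappa^{-3/2},\qquad\qquad\gamma_k(\kappa)\asymp\kappa^{-5/4}\quad(k\ge2).$$

The proof occupies Lemmas 2.4–2.9. Its central quantity is the *defect*

$$d:=\max\{\|W(A_0)^Tv-v\|:\ v\in\ker A_0,\ \|v\|=1\}.$$

A contraction must have a small defect. We shall construct a matrix for which a small defect forces all parameters to be small. Lemmas 2.4–2.6 hold for block schemes as well.

**Lemma 2.4** *Fix $A_0$ and $k$. If the parameters lie in $[0,2]$ and $\|W(A_\lambda)\|\le1$, then $d\le C\lambda^{1/2}\sigma$, and $\|W(A_\lambda)v-v\|\le C\lambda\sigma$ for every unit vector $v\in\ker A_0$.*

**Proof:** Write $W=W(A_\lambda)$. By (1.3), $W=I-XA_\lambda$ with $\|X\|\le C\sigma$, and $\|W-W(A_0)\|\le C\lambda\sigma$. Since $A_\lambda v=\lambda v$, the second assertion follows.

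The matrix $Q=2I-W-W^T$ is positive semidefinite, so

$$\|Qv\|^2\le\|Q\|\,v^TQv\le C\lambda\sigma^2.$$

Now use $W^Tv-v=-Qv-(Wv-v)$. □

A *walk* is a finite or infinite sequence of block indices in which consecutive entries differ. For a finite walk $u=u_0\cdots u_r$ define

$$w(u):=\sum\ \prod_{a=0}^r\Bigl[\omega_{s_a}\prod_{s_a<s<s_{a-1},\ i_s=u_a}(1-\omega_s)\Bigr].\tag{2.3}$$

The sum is over all $N+1=s_{-1}>s_0>\dots>s_r\ge1$ with $i_{s_a}=u_a$ for $a\ge0$. For an infinite walk $\pi$ put

$$F(\pi):=\sum_{r\ge0}w(\pi_0\cdots\pi_r).$$

This depends only on the first $N$ entries of $\pi$. Let $F_s$ be the same function for the first $s$ steps, and let $S\pi$ be $\pi$ without its first entry.

**Lemma 2.5** *We have $W(A)^Tv=v-Ay$, where $y$ is obtained from the zero vector by the updates*

$$E_{i_s}y\leftarrow(1-\omega_s)E_{i_s}y+\omega_sE_{i_s}(v+By),\qquad s=1,\dots,N.\tag{2.4}$$

*Moreover,*

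$$y=\sum_uw(u)\,E_{u_0}BE_{u_1}\cdots BE_{u_r}v.\tag{2.5}$$

*Finally, $F_0=0$, $F_s(\pi)=F_{s-1}(\pi)$ if $\pi_0\ne i_s$, and*

$$F_s(\pi)=(1-\omega_s)F_{s-1}(\pi)+\omega_s\bigl(1+F_{s-1}(S\pi)\bigr)\quad\text{if }\pi_0=i_s.\tag{2.6}$$

**Proof:** Update $s$ multiplies $v-Ay$ by $I-\omega_sAE_{i_s}$, which proves the first assertion. Repeated substitution in (2.4), with $E_iBE_i=0$, gives (2.5). The same substitution in (2.6) gives the sum defining $F_s$. □

The polynomial $w(u_0\cdots u_r)$ has no terms of degree below $r+1$. Let $\hat w(u)$ be its part of degree $r+1$, obtained by omitting the factors $1-\omega_s$. Put

$$T_i:=\sum_{i_s=i}\omega_s,\qquad t_i(s):=\sum_{s'<s,\ i_{s'}=i}\omega_{s'},\qquad\langle f,h\rangle_j:=\sum_{i_s=j}\omega_sf(s)h(s).$$

Then

$$\hat w(i)=T_i,\qquad\hat w(jl)=\langle1,t_l\rangle_j,\qquad\hat w(ijl)=\langle T_i-t_i,t_l\rangle_j.\tag{2.7}$$

A step is *active* if its parameter is positive. An index is active if it has an active step.

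**Lemma 2.6** *For an admissible scheme the following hold.*

*(a) If $J$ is a nonempty set of active steps of one index, then $\prod_{s\in J}(1-\omega_s)\ne1$.*

*(b) If $F(ijij\cdots)=F(jiji\cdots)=0$, then $i$ and $j$ are inactive.*

**Proof:** In (a) there is a single factor when $k=1$. When $k\ge2$, every factor has modulus less than 1.

For (b) put $x_s=F_s(ijij\cdots)$ and $y_s=F_s(jiji\cdots)$. If $k=1$, the first active step of $i$ or $j$ gives one of these a nonzero value, which is never changed. If $k\ge2$, consider $\frac12(x_s-y_s)^2-x_s-y_s$. By (2.6), a step of $i$ lowers it by

$$\tfrac12\omega_s(2-\omega_s)(1+y_{s-1}-x_{s-1})^2,$$

and symmetrically for $j$. It starts at zero and is negative from the first active step of $i$ or $j$ onward. □

The next lemma is standard. Part (b) is an easy case of a theorem of Burr [1]. We write $\chi$ for the chromatic number.

**Lemma 2.7** *Let a graph be acyclically oriented and let $g\ge1$.*

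*(a) The vertices with fewer than $g$ in-neighbors or fewer than $g$ out-neighbors induce a subgraph with $\chi\le2g$.*

*(b) If $t\le g$ and $\chi>2g(t-1)$, then the graph contains every oriented tree with $t$ vertices.*

**Proof:** Each of the two sets in (a) can be colored greedily with $g$ colors, following the orientation or its reverse.

For (b) use induction on $t$, the case $t=1$ being trivial. After the vertices in (a) are deleted, the remaining graph contains the tree with one leaf removed. Each vertex of this copy has at least $g$ neighbors of either kind in the original graph, so the leaf can be attached. □

We now construct the matrix. Put $g=3k+3$. By a theorem of Erdős [3], there are finite graphs whose girth and chromatic number both exceed any prescribed bound. Choose $\Gamma$ with

$$\operatorname{girth}(\Gamma)>2g,\qquad\chi(\Gamma)>2^k(2g^2)^{2^k}.\tag{2.8}$$

Passing to a minimal subgraph with the same chromatic number, we may assume that $\Gamma$ is connected and that all degrees are at least 2.

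For small $\varepsilon>0$ let

$$\delta=\varepsilon^g,\qquad H=I-\varepsilon\operatorname{Adj}(\Gamma),\qquad D=\bigl(I-\delta^2\operatorname{diag}(H^{-1})\bigr)^{1/2},$$

where $\operatorname{Adj}(\Gamma)$ is the adjacency matrix, and set

$$A_0=\begin{bmatrix}H&-\delta I&0\\-\delta I&\delta^2H^{-1}+D^2&-D\\0&-D&I\end{bmatrix}.\tag{2.9}$$

Each vertex $l$ of $\Gamma$ gives three unknowns, denoted $l,l',l''$. The diagonal of $A_0$ is $I$, and its quadratic form is

$$\|H^{1/2}x-\delta H^{-1/2}x'\|^2+\|Dx'-x''\|^2.$$

So $A_0$ is positive semidefinite, and its kernel consists of the vectors

$$v(x):=(\delta H^{-1}x,\ x,\ Dx).$$

If $\pi$ is a finite walk along edges of $\Gamma$ which ends at $l$, let $\bar\pi$ be $\pi$ followed by $l'l''l'l''\cdots$. Put $\mu_l:=F(l''l'l''l'\cdots)$. A *path* has distinct vertices and may consist of a single vertex.

**Lemma 2.8** *For each small $\varepsilon$ there is a number $K(\varepsilon)$ such that every admissible scheme with $K(\varepsilon)d\le\varepsilon^g\sigma^p$ has the following properties. The implied constants do not depend on $\varepsilon$ or on the scheme.*

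*(a) For every vertex $l$, $F(l'l''l'\cdots)=\mu_l+O(\varepsilon\sigma)$. For every path $\pi$ of $\Gamma$ with fewer than $g$ edges which ends at $l$, $F(\bar\pi)=\mu_l+O(\varepsilon\sigma)$.*

*(b) Let $u$ be a path of $\Gamma$ with $p$ vertices, the last two being $j,l$. Let $u^*$ be $u$ with $l$ replaced by $j'$. Then*

$$\hat w(u)-\hat w(u^*)=O(\varepsilon\sigma^p+\sigma^{p+1}).$$

**Proof:** Apply (2.4) to $v=v(x)$ and write the result as $y=(\delta z,y',y'')$. Define two matrices by

$$\Theta x:=z-H^{-1}D^{-1}y'',\qquad\Theta'x:=y'-D^{-1}y''.$$

The right sides are linear functions of $y$ which vanish on $\ker A_0$, and $\|A_0y\|\le d\|v(x)\|$. Hence $\|\Theta\|+\|\Theta'\|\le K(\varepsilon)d$ for a suitable $K(\varepsilon)$. Under the hypothesis,

$$\|\Theta\|+\|\Theta'\|\le\varepsilon^g\sigma^p.\tag{2.10}$$

For the moment regard $\varepsilon$ and $\delta$ as independent. In (2.4), the unknowns $z_i$, $y_i'$ and $y_i''$ are relaxed toward the respective values

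$$(H^{-1}x)_i+\varepsilon\sum_{j\sim i}z_j+y_i',$$

$$x_i+D_{ii}y_i''+\delta^2z_i-\delta^2\sum_{j\ne i}(H^{-1})_{ij}y_j',\qquad\qquad D_{ii}(x_i+y_i').$$

So the entries of $\Theta$ and $\Theta'$ are polynomials in the parameters, without constant term, whose coefficients are analytic near $(\varepsilon,\delta)=(0,0)$. At $\delta=0$, comparison with (2.6) gives

$$y_l'=F(l'l''\cdots)x_l,\qquad y_l''=\mu_lx_l,\qquad z_i=\sum_l\sum_{\pi:i\to l}\varepsilon^{|\pi|}F(\bar\pi)x_l.$$

Here $\pi$ runs over the walks in $\Gamma$ from $i$ to $l$, and $|\pi|$ is the number of edges. Therefore

$$\Theta_{il}\big|_{\delta=0}=\sum_{\pi:i\to l}\varepsilon^{|\pi|}\bigl(F(\bar\pi)-\mu_l\bigr).\tag{2.11}$$

By the girth condition, a path $\pi$ with $r<g$ edges is the only walk of at most $r$ edges between its ends. With $\delta=\varepsilon^g$ we obtain

$$\Theta_{il}=\varepsilon^r\bigl(F(\bar\pi)-\mu_l\bigr)+O(\varepsilon^{r+1}\sigma),\qquad\Theta'_{ll}=F(l'l''\cdots)-\mu_l+O(\varepsilon\sigma).$$

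Since $\sigma$ is bounded, (2.10) proves (a).

For (b), extend $u$ to a path $hu$, so that $h$ and $l$ are at distance $p$ in $\Gamma$. Consider

$$\Xi:=(H\Theta H)_{hl}=(Hz)_h-y_h''/D_{hh},\qquad\text{where }x=He_l.$$

The vector $v(x)=(\delta e_l,He_l,DHe_l)$ is supported on $l$ and on the primed and doubly primed copies of $l$ and its neighbors. In the graph of $A_0$, this support is at distance at least $p-1$ from $h$, from the neighbors of $h$ in $\Gamma$, and from $h''$. By (2.5), $\Xi$ has no terms of degree below $p$ in the parameters. This holds identically in $\varepsilon$ and $\delta$.

Let $u^-$ be $u$ without its last vertex. Expanding by means of (2.11), we find that the numbers $\mu_j,\mu_l$ cancel in the leading coefficient and

$$\Xi=\varepsilon^p\Bigl[F(\overline{hu})-F(\overline{hu^-})-F(\bar u)+F(\overline{u^-})\Bigr]+O(\varepsilon^{p+1}\sigma^p).$$

The first two walks agree in their first $p$ entries, and the last two in their first $p-1$ entries. So the bracket equals $\hat w(u^*)-\hat w(u)+O(\sigma^{p+1})$. Since $g>p$, (2.10) proves (b). □

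**Lemma 2.9** *There are $\varepsilon>0$ and $c>0$ such that, for the matrix (2.9), every admissible $k$-sweep point scheme satisfies $d\ge c\sigma^p$.*

**Proof:** Suppose not. Then along a sequence $\varepsilon\to0$ there are schemes with $\sigma>0$ which satisfy the hypothesis of Lemma 2.8. Passing to a subsequence, we may assume that the orderings are fixed and that both $(\omega_s)$ and $(\omega_s/\sigma)$ converge.

**Case I:** $\sigma\to0$. We use the notation (2.7) for the limit of $(\omega_s/\sigma)$, whose entries have sum 1. Divide the relations of Lemma 2.8(a) by $\sigma$. Since $\Gamma$ is connected, the limit shows that $T_l,T_{l'},T_{l''}$ have one common value $T$ for all $l$. Hence $T>0$, and every index is active. Lemma 2.8(b) gives $\hat w(u)=\hat w(u^*)$ in the limit.

Orient each edge of $\Gamma$ away from the end whose first active step is earlier. This orientation is acyclic. At the first active step of $j$, we have $t_i>0$ for each in-neighbor $i$ and $t_i=0$ for each out-neighbor $i$.

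If $k=1$, then $\langle1,t_l\rangle_j$ is the same for all neighbors $l$ of $j$. So $j$ has no in-neighbors or no out-neighbors.

If $k\ge2$, then $\langle T-t_i,t_l\rangle_j=\langle T-t_i,t_{j'}\rangle_j$ for distinct neighbors $i,l$ of $j$. Consequently

$$\langle t_{i_1}-t_{i_2},\ t_{l_1}-t_{l_2}\rangle_j=0\tag{2.12}$$

for any four distinct neighbors. Suppose $j$ had $k+1$ in-neighbors and $k+1$ out-neighbors. Pair them off. The $k+1$ resulting differences are nonzero functions on the active steps of $j$, and by (2.12) they are mutually orthogonal. This is impossible, because $j$ has at most $k$ active steps.

For every $k$, therefore, each vertex has at most $k$ neighbors of one of the two kinds. Lemma 2.7(a) gives $\chi(\Gamma)\le2k+2$, contrary to (2.8).

**Case II:** the parameters tend to a nonzero limit. The limiting scheme is admissible and satisfies the relations of Lemma 2.8(a) exactly.

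We first show that every vertex of $\Gamma$ is active. Suppose $i$ is not. Then $F$ vanishes on walks starting at $i$, so $\mu_l=0$ whenever $l=i$ or $l\sim i$. For such $l$, Lemma 2.6(b) shows that $l'$ and $l''$ are inactive. Then

$$0=F(ll'l''\cdots)=1-\prod_{i_s=l}(1-\omega_s),$$

so $l$ is inactive by Lemma 2.6(a). By connectedness every index is inactive, a contradiction.

Now orient $\Gamma$ acyclically in any way. The *type of a vertex* is the set of sweeps in which it is active. The *type of an edge* is the set of sweeps in which its tail precedes its head. There are at most $2^k$ types of each kind. The chromatic number is at most the sum of the chromatic numbers of the parts of a vertex partition, and at most their product for an edge partition. By (2.8) there is therefore a subgraph $\Gamma_1$ with $\chi(\Gamma_1)>2g^2$ in which all vertices have one type and all edges have one type.

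For each sweep in which the vertices of $\Gamma_1$ are active, write $123$ if tails precede heads, and $321$ otherwise. Concatenate these triples, and replace each run of equal letters by a single letter. Call the resulting word $a_ra_{r-1}\cdots a_0$. Then

$$2\le r\le3k-1,\qquad a_0,a_r\in\{1,3\},\qquad a_{r-1}=2.$$

Form a tree from a path $u_{-1},u_0,\dots,u_r,u_{r+1}$ with labels $2,a_0,\dots,a_r,2$, and a further vertex $\tilde u$ with label $4-a_r$ joined to $u_{r-1}$. Orient each edge toward its larger label. The tree has $r+4\le g$ vertices, so by Lemma 2.7(b) we may regard it as a subgraph of $\Gamma_1$.

For two adjacent vertices of the tree, the active steps interleave exactly as their labels do in the concatenated triples. Hence (2.3) has the following two consequences.

1. If the labels of a path in the tree, read backward, are not a subsequence of $a_r\cdots a_0$, then $w$ vanishes on this path and on every walk which begins with it.
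2. In $w(u_0\cdots u_r)$, the steps $s_r,\dots,s_0$ range independently over the successive runs. So $w(u_0\cdots u_r)$ is a product of factors $1-\prod_{s\in J}(1-\omega_s)$, where each $J$ is a nonempty set of active steps of one vertex. By Lemma 2.6(a) it is nonzero.

Let $\pi=u_0\cdots u_{r+1}$ and $\tau=u_0\cdots u_{r-1}\tilde u$. By these two facts,

$$F(\bar\pi)-F(\bar\tau)=w(u_0\cdots u_r)\ne0,\qquad F(\overline{u_{-1}\pi})-F(\overline{u_{-1}\tau})=0.$$

All four paths have fewer than $g$ edges. By Lemma 2.8(a), both differences equal $\mu_{u_{r+1}}-\mu_{\tilde u}$, which is a contradiction. □

**Proof of Theorem 2.3:** Take $A_0$ from Lemma 2.9 and any unit vector $v\in\ker A_0$. If $\|W(A_\lambda)\|\le1$, Lemmas 2.4 and 2.9 give $c\sigma^p\le C\lambda^{1/2}\sigma$. Thus $\sigma\le C\lambda^{1/(2p-2)}$, and (2.2) follows from Lemma 2.4.

In particular $1-\|W(A_\lambda)\|\le C\lambda^{\alpha_k}$ for every admissible scheme. Since $\kappa(A_\lambda)\le C/\lambda$, this bounds $\gamma_k(\kappa)$ from above. Theorem 2.2 bounds it from below, any unused sweeps being given zero parameters. □

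**Corollary 2.10** *(a) Let $A_\lambda$ and $v$ be as in Theorem 2.3. Suppose admissible $k$-sweep schemes, possibly all different and each of norm at most 1, are applied in succession. Then at least $c\lambda^{-\alpha_k}$ of them are needed to halve the initial error $v$.*

*(b) Let $A_0$ be the matrix of Theorem 2.3 for one sweep, and fix $k\ge1$. Every one-sweep operator $\mathcal L$ with parameters in $[0,\bar\omega]$ satisfies $1-\|\mathcal L(A_\lambda)^k\|\le C\lambda^{3/2}$, where $C$ depends on $k$ and $\bar\omega$.*

**Proof:** For (a), note that $\|W_j\cdots W_1v-v\|\le\sum_i\|W_iv-v\|\le Cj\lambda^{\alpha_k}$.

For (b) write $\mathcal L=\mathcal L(A_0)$. A relaxation lowers $x^*A_0x$ by $\omega(2-\omega)\|E_iA_0x\|^2$. Hence 1 is the only eigenvalue of $\mathcal L$ on the unit circle, and $Q=I+\mathcal L+\dots+\mathcal L^{k-1}$ is invertible. By compactness, $\|Q^{-1}\|$ is bounded over all the schemes considered. Since

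$$(\mathcal L^k)^Tv-v=Q^T(\mathcal L^Tv-v),$$

the defect of $\mathcal L^k$ is at least $c\sigma^2$. Now apply Lemma 2.4. □

**Remark:** Part (b) concerns the question of [4] in its original, stationary form. By Theorem 2.2 the order $\lambda^{3/2}$ is attained there. The improvement to $5/4$ thus requires sweeps which differ from one another.

## 3 The Minimization of the ℓ₂-norm for Block Relaxation

The graph used in Section 2 is very far from bipartite. When the unknowns of a block share their parameter, as they do in MSOR, a single odd cycle has the same effect.

**Theorem 3.1** *Let $G$ be a connected graph with at least two vertices, and fix $k$. For $0<\lambda\le1$, with constants depending only on $G$, $k$ and $\bar\omega$,*

$$\gamma_k(G,\lambda)\asymp\begin{cases}\lambda,&G\text{ bipartite},\\ \lambda^{3/2},&G\text{ not bipartite},\ k=1,\\ \lambda^{5/4},&G\text{ not bipartite},\ k\ge2.\end{cases}$$

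Two lemmas are needed. In this section walks follow the edges of $G$, and $\operatorname{osc}F$ is the difference between the largest and smallest values of $F$ on such walks.

**Lemma 3.2** *There is a singular positive semidefinite $A_0$ with pattern $G$ such that $\operatorname{osc}F\le Cd$ for all $k$-sweep block schemes.*

**Proof:** Choose a walk $\xi_1\cdots\xi_n$ which contains every walk with $N$ entries as a consecutive segment. Assign unknown $x\in\{1,\dots,n\}$ to block $\xi_x$. Let $P$ be the stochastic matrix with

$$P_{12}=P_{n,n-1}=1,\qquad P_{x,x+1}=1-\varepsilon,\quad P_{x,x-1}=\varepsilon\quad(1<x<n).$$

For $0<\varepsilon<1$ there is a positive diagonal $\Delta$ for which $B=\Delta P\Delta^{-1}$ is symmetric. Then $A_0=I-B$ is positive semidefinite with pattern $G$, and $v=\Delta\mathbf1$ spans its kernel.

By (2.5), $(\Delta^{-1}y)_x$ is the expectation of $F$ on the walk traced in $G$ by the Markov chain $P$ started at $x$. Consider the linear map which takes a function of $N$-entry walks to this vector of expectations. It preserves constants. It is injective for $\varepsilon=0$ by the choice of $\xi$, and hence for some $\varepsilon>0$, which we fix. It is then injective modulo constants, so

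$$\operatorname{osc}F\le C\operatorname{dist}(y,\ker A_0)\le C\|A_0y\|\le Cd.\qquad\square$$

**Lemma 3.3** *If $G$ is not bipartite, then $\operatorname{osc}F\ge c\sigma^p$ for all admissible $k$-sweep schemes.*

**Proof:** Otherwise there is a sequence of schemes with $\sigma>0$ and $\operatorname{osc}F=o(\sigma^p)$. Pass to a subsequence as in Lemma 2.9. We show that the appropriate limit has the following property:

$(*)$ *Every vertex is active, and its first active step comes either before those of all its neighbors or after those of all its neighbors.*

The two alternatives in $(*)$ define a two-coloring of $G$, which is a contradiction.

**Case I:** $\sigma\to0$. In the normalized limit all $T_i$ have a common value $T>0$. Let $l_1,l_2$ be neighbors of $j$.

If $k=1$, compare walks beginning with $jl_1$ and $jl_2$. This gives $\langle1,t_{l_1}-t_{l_2}\rangle_j=0$.

If $k\ge2$, compare walks beginning with $ijl_1$ and $ijl_2$. This gives $\langle T-t_i,t_{l_1}-t_{l_2}\rangle_j=0$ for every neighbor $i$ of $j$. Taking $i=l_1$ and $i=l_2$ and subtracting, we get

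$$\langle t_{l_1}-t_{l_2},\ t_{l_1}-t_{l_2}\rangle_j=0.$$

For every $k$, then, $t_{l_1}=t_{l_2}$ at the first active step of $j$. This proves $(*)$.

**Case II:** the limiting scheme is nonzero. Its function $F$ is constant. If some vertex were inactive, the constant would be zero, and Lemma 2.6(b) would make all vertices inactive. So all vertices are active.

Define the *depth* of a function of walks as the least $r$ such that it depends only on $\pi_0,\dots,\pi_r$. We claim that every $F_s$ has depth zero. Suppose instead that the greatest depth of any $F_s$ is $r\ge1$, and that it is first reached at step $s$. Put $j=i_s$. By (2.6), $F_{s-1}\circ S$ has depth $r$ on walks starting at $j$.

Until a neighbor of $j$ has another active step, the current function on these walks is

$$qF_{s-1}+(1-q)(1+F_{s-1}\circ S),$$

where $q\ne1$ by Lemma 2.6(a). So it keeps depth $r$. An active step of a neighbor would now produce depth $r+1$, so none occurs. Hence $F_N$ has depth $r$, although it is constant. This proves the claim.

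Write $F_s(\pi)=f_s(\pi_0)$. By (2.6), at each active step $s$ the function $f_{s-1}$ is constant on the neighbors of $i_s$. Consider the first active step of a vertex $j$. A neighbor which has not yet been active has the value zero. For a neighbor $l$ which has been active, the common value on the neighbors of $l$ was zero at each of its active steps, because $j$ is among them. So $l$ has a value $1-\prod(1-\omega_s)$, which is nonzero by Lemma 2.6(a). The two kinds of neighbor cannot both occur, and $(*)$ follows. □

**Proof of Theorem 3.1:** Suppose that $G$ is not bipartite. Lemmas 3.2 and 3.3 give $d\ge c\sigma^p$, and the upper bound follows from Lemma 2.4 as before. Every block of $A$ has norm at most 1, so $b\le m$, and Theorem 2.2 gives the lower bound.

If $G$ is bipartite, group the blocks by color. Relax the first color with $\omega=\frac12$ and then the second with $\omega=1$. Then

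$$A=\begin{bmatrix}I&-M\\-M^T&I\end{bmatrix},\qquad W=\frac12\begin{bmatrix}I\\M^T\end{bmatrix}\begin{bmatrix}I&M\end{bmatrix}.\tag{3.1}$$

Since $\|M\|\le1-\lambda$, we have $\|W\|=\frac12(1+\|M\|^2)\le1-\lambda/2$. The bound $\gamma_k(G,\lambda)\le C\lambda$ follows from Lemma 2.4, applied to the matrix of Lemma 3.2. □

On a singular system, Gauss–Seidel iterations generally miss the solution of least norm (see, e.g., [7]). Our lemmas decide when admissible parameters can repair this.

**Corollary 3.4** *For $G$ as in Theorem 3.1, the following are equivalent.*

*(a) Some admissible scheme, repeated from the zero vector, converges to the least-norm solution of every consistent semidefinite system of the form (1.1) with pattern $G$.*

*(b) $G$ is bipartite.*

**Proof:** Convergence in (a) means that $W^j$ tends to the orthogonal projector $\Pi$ onto $\ker A$. The operator (3.1) has this property, since it is symmetric, has its spectrum in $[0,1]$, and fixes exactly $\ker A$.

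Conversely, $W^j\to\Pi$ implies $\Pi W=\Pi$, that is, $d=0$. If $G$ is not bipartite, Lemmas 3.2 and 3.3 then give $\sigma=0$. Thus $W=I\ne\Pi$. □

## 4 The Role of the Restrictions on the Schemes

The exponent $5/4$ depends on the range of the parameters. Part (a) below applies the composition method of Yoshida [12]. Part (b) uses the double-commutator correction familiar from splitting methods [2], which we realize by relaxations with $\omega=2$.

**Theorem 4.1** *(a) For each even $q\ge2$ there are $k$ and $c>0$ such that every positive definite $A$ of the form (1.1) has a $k$-sweep scheme, with real parameters of either sign, for which $\|W\|\le1-c\,\kappa(A)^{-1-1/(2q)}$.*

*(b) For each $m\ge2$ there are $k$ and $c>0$ such that every such $A$ with $m$ blocks has a $k$-sweep scheme, with parameters in $[0,2]$, for which $\|W\|\le1-c\,\kappa(A)^{-9/8}$.*

**Proof:** Write $\kappa=\kappa(A)$. Suppose that

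$$W=e^{-\tau A}+RA,\qquad0<\tau b\le1,\qquad\|R\|\le\tau/(8\kappa^{1/2}).\tag{4.1}$$

For a unit vector $y$ we have $\|e^{-\tau A}y\|\le1-\frac38\tau y^TAy$, and by (2.1) $\|RAy\|\le\frac18\tau y^TAy$. So (4.1) implies $\|W\|\le1-\tau b/(4\kappa)$.

The matrices $P_i=E_iA$ are idempotent with sum $A$, and $e^{-tP_i}$ is the relaxation with $\omega=1-e^{-t}$. The SSOR operator with this parameter is therefore a symmetric splitting approximation of $e^{-2tA}$.

(a) By [12], a fixed composition of symmetric second-order steps, with suitable real multiples of $t$, has order $q$. Thus $W(t)=e^{-tA}+R(t)A$, where $R(t)=O(t^{q+1})$. The formula for the SSOR splitting in Theorem 2.2 shows that $R$ is analytic and bounded by $C/b$ for complex $|t|\le c/b$, with constants depending only on $q$. By the Schwarz lemma, $\|R(t)\|\le Ct(tb)^q$. So (4.1) holds with $\tau=t$ and $tb=c\kappa^{-1/(2q)}$.

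(b) Multiply together the SSOR operators for all $m!$ orderings. The cubic term in the logarithm of the product is a symmetric Lie polynomial in the $P_i$. Hence it is a multiple of $\sum_{i\ne j}[P_i,[P_i,P_j]]$. Keeping only two of the letters and using

$$\log(e^Xe^{2Y}e^X)=2X+2Y-\tfrac13[X,[X,Y]]+\tfrac23[Y,[Y,X]]+\cdots,$$

we find that the multiple is $-m!\,t^3/6$. On the other hand,

$$(I-2P_i)\,e^{-sP_j}\,(I-2P_i)=\exp\bigl(-sP_j+2s[P_i,[P_i,P_j]]\bigr).$$

Append these three relaxations for every $i\ne j$, with $s=m!\,t^3/12$. The result is

$$V(t)=\exp\bigl(-\theta(t)A+t^4Z+O(t^5)\bigr),\qquad\theta(t)=2\,m!\,t+(m-1)s,$$

for some matrix $Z$. The function $\theta$ is odd, and $V(-t)^{-1}$ consists of the same relaxations in reverse order. Therefore

$$V(t)V(-t)^{-1}=e^{-2\theta(t)A}+R(t)A,\qquad\|R(t)\|\le Ct^5.$$

As in (a), the Schwarz lemma shows that $C$ depends only on $m$. So (4.1) holds with $\tau=2\theta(t)$ and $t=c\kappa^{-1/8}$. Zero parameters complete the relaxations to full sweeps. □

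Thus the condition $\bar\omega<2$ cannot be dropped from Theorem 3.1 for all $k$.

The loss in Corollary 2.10(a) also comes from asking that *each* group of $k$ sweeps be a contraction. If we ask only that the error stay below its initial size, a linear increase of the parameter is enough.

**Theorem 4.2** *Let $A$ in (1.1) be positive definite and let $\kappa=\kappa(A)$. Put $u_j=\min\{1,j/\kappa\}$ and $\omega_j=u_j/(24b)$. Then the SOR operators $\mathcal L_\omega$ satisfy, for every $k\ge1$,*

$$\|\mathcal L_{\omega_k}\cdots\mathcal L_{\omega_1}\|^2\le\prod_{j=1}^k\Bigl(1-\frac{u_j}{48\kappa}\Bigr).$$

**Proof:** Let $\lambda=\lambda_{\min}(A)$ and let $e_j$ be the error after $j$ sweeps. Put

$$\tau_j=\min\Bigl\{\frac1\lambda,\ \frac12\sum_{i\le j}\omega_i\Bigr\},\qquad V_j=\|e_j\|^2+\tau_je_j^TAe_j.$$

Fix $j$ and write $e=e_{j-1}$, $z=e-e_j$, $\mathcal E=e^TAe$, $\omega=\omega_j$ and $\tau=\tau_{j-1}$. Then $z=\omega Ae+\omega Lz$, so $\|z\|\le2\omega(b\mathcal E)^{1/2}$ and $\|z\|^2\le\omega\mathcal E/6$. Also $e_j^TAe_j=\mathcal E-(2/\omega-1)\|z\|^2$. Consequently

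$$V_j-V_{j-1}\le\bigl(-2+\tfrac16+\tfrac12\bigr)\omega\mathcal E+\Bigl[2\omega b\|e\|\|z\|-\frac\tau\omega\|z\|^2\Bigr].$$

For $j=1$ the bracket is at most $4\omega^2b\kappa^{1/2}\mathcal E\le\omega\mathcal E/3$. For $j\ge2$ we have

$$\sum_{i<j}u_i\ge u_j(j-1)/2\ge\kappa u_j^2/4,$$

and so $\lambda\tau\ge u_j^2/192=3(\omega b)^2$. The bracket is then at most $\omega^3b^2\|e\|^2/\tau\le\omega\mathcal E/3$.

Thus $V_j\le V_{j-1}-\omega\mathcal E$. Since $V_{j-1}\le2\mathcal E/\lambda$, it follows that $V_j\le(1-\omega_j\lambda/2)V_{j-1}$. Finally, $V_0=\|e_0\|^2$ and $V_k\ge\|e_k\|^2$. □

## 5 Concluding Remarks

A suitably damped Jacobi step contracts the ℓ₂-norm by a gap of order at least $\kappa^{-1}$ on every positive definite matrix. The result of [5] shows that MSOR matches this in the presence of Property "A". By Theorem 3.1, no other block pattern permits it within the admissible range. By Theorem 2.3, individual parameters and freely chosen orderings do not restore it in general. Among admissible schemes of any fixed length $k\ge2$, SSOR with one small parameter is already optimal up to a constant factor.

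The matrices of Section 2 are very large and depend on $k$, and the constants obtained by compactness are not explicit. Two questions remain open. The first is the dependence of $\gamma_k$ on $k$ when $k$ grows with $\kappa$. The second is the exact exponent for $k\ge2$ when the parameters may approach 2. Theorem 4.1(b) shows that it is at most $9/8$ for a fixed number of blocks and enough sweeps, but we do not know whether $5/4$ can be improved in this way for point relaxation.
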